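\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathbb{I}}
\newcommand{\hmi}{\widehat{\mathbb{I}}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FQ}{\mathcal{F}_{\mathcal{Q}}}
\newcommand{\FR}{\mathcal{F}_{\mathbb{R}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\PMI}{PMI}
\DeclareMathOperator{\KL}{KL}

\title{How Well Can a Classifier Measure Mutual Information?\\
Sharp Minimax Errors for Well-Specified ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross-entropy of a softmax classifier gives an estimate of the mutual information between inputs and labels. We ask whether any other estimator does better when the true posterior belongs to a given fully connected ReLU architecture. Suppose there are $M$ classes and $W$ parameters, each taking one of $Q\ge3$ integer levels. We show that the minimax error from $n=o(W^2)$ samples is
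\[
(1+o(1))\cdot\tfrac12\min\{\log M,\ W\log Q/n\}.
\]
Here $M$ and $Q$ are fixed, the input and hidden layers are much wider than $\log W$, and the last two weight matrices hold a vanishing share of the parameters. Whenever guessing is not already optimal, the minimum training cross-entropy with an explicit correction attains this error. For real weights and $L\ge3$ hidden layers of equal width, with polynomial restrictions on the dimensions, the error has exact order $\min\{\log M,\ WL\log W/n+\log M/\sqrt n\}$ and no correction is needed. Finally, for wide and deep quantised networks, cross-entropy gives an asymptotically tightest upper confidence bound at every distribution with a Lipschitz input density on a cube and a fixed quantised network as its posterior.
\end{abstract}

\section{Introduction}

Softmax with cross-entropy is the usual last step of a neural network classifier. Qin, Kim and Gedeon~\cite{qin} observed that its optimal value is a variational form of the mutual information (MI) between inputs and labels. They proposed to use classifiers as MI estimators, gave a consistency argument, and compared the estimator with MINE~\cite{mine} in experiments. This leaves open how accurate a classifier is at this task, and whether a method designed for it would be more accurate.

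There are good reasons to expect that it would. A classifier must fit a whole function, whereas MI is a single number. On $k$ symbols, the plug-in estimate of entropy needs order $k$ samples, while $k/\log k$ suffice for the best estimator~\cite{vv,jvhw,wy}. For linear and logistic models with isotropic Gaussian inputs in dimension $d$, the best achievable prediction error can be estimated from $O(\sqrt d)$ samples, long before a good predictor can be learned~\cite{kv}.

Existing results do not decide the matter for networks. Error bounds for neural divergence estimators are known to be optimal in regimes where the rate is $n^{-1/2}$~\cite{sg}, which does not determine the cost of a large network. The ceiling $O(\log n)$ on distribution-free lower bounds~\cite{ms} has no force for a fixed number of classes. Lower bounds obtained by embedding a look-up table lose a logarithmic factor, as do the related bounds in property testing~\cite{bfh}.

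We show that for deep ReLU networks no saving is possible in the worst case. With quantised weights we find the leading constant. Our contributions are as follows. All of them assume that the posterior belongs to the network class, and the estimator uses the global minimum of the training loss.
\begin{itemize}
\item For wide quantised networks whose last two matrices are negligible, the minimax error is asymptotically half the description length of the network per sample, capped at $\frac12\log M$, until the $n^{-1/2}$ term takes over (Theorem~\ref{thm:q}). This is exactly half the minimax excess cross-entropy of classification (Corollary~\ref{cor}).
\item For real weights, three or more equally wide hidden layers and polynomially restricted dimensions, the estimator of~\cite{qin} is minimax optimal up to a constant factor at every sample size (Theorem~\ref{thm:r}).
\item For wide and deep quantised networks, we determine the bias of the estimator at each distribution with a Lipschitz input density on a cube and a fixed quantised network posterior. Every valid upper confidence bound overshoots by at least this bias (Theorem~\ref{thm:local}).
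\end{itemize}

\section{Preliminaries}

We first fix the network classes. We then recall the estimator and define its benchmark.

\subsection{Notation}

The data are $n$ independent copies $(\x_i,y_i)$ of $(\X,Y)\in\mathbb R^d\times\{0,\dots,M-1\}$, with $M\ge2$. We write $\mi(P)$ for their MI under a law $P$. Logarithms are natural, and $\sigma$ denotes softmax.

An architecture is a fully connected network with input width $N_0=d$, hidden ReLU layers of widths $N_1,\dots,N_L$, and $M$ affine outputs. Let $W$ be its total number of weights and biases, and put
\[
N_{\min}=\min_{0\le l\le L}N_l,\qquad W'=\sum_{l=1}^{L-1}N_{l-1}N_l .
\]
Thus $W'$ counts the weights outside the last two matrices.

The class $\FR$ consists of the networks with arbitrary real parameters. In the quantised class $\FQ$, the parameters lie in a set $\cQ$ of $Q$ consecutive integers containing $-1,0,1$, and the logits are multiplied by a fixed known scale $\gamma>0$. Ternary and 8-bit integer weights are examples. Inputs and activations are real numbers in both classes. The \emph{description length} of $\FQ$ is
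\[
B=W\log Q .
\]
The model $\cP(\F)$ consists of all laws with an arbitrary input distribution and posterior $P(y|\x)=\sigma(f(\x))_y$ for some $f\in\F$.

\subsection{The Cross-Entropy Estimator}

Let $\widehat H$ be the entropy of the empirical label distribution. The estimator is
\begin{equation}\label{eq:est}
\hmi=\widehat H-\inf_{f\in\F}\ \frac1n\sum_{i=1}^n-\log\sigma(f(\x_i))_{y_i}.
\end{equation}
It is the empirical Barber--Agakov bound~\cite{ba}. For $\FR$ it equals the optimal training value of the probability-corrected softmax of~\cite{qin}, because the output biases absorb the label prior. Its benchmark is the minimax error
\[
R_n(\F)=\inf_{\widetilde{\mi}}\ \sup_{P\in\cP(\F)}\ \E_P\big|\widetilde{\mi}-\mi(P)\big| ,
\]
where the infimum is over all estimators, with no limit on computation.

\section{NN Classifiers as Optimal MI Estimators}

We treat quantised and real weights separately. The main text gives proof sketches, and the appendix gives complete proofs.

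\subsection{Softmax with Quantised Weights}

\begin{thm}\label{thm:q}
There is an absolute constant $C$ such that the following holds. Let $L\ge2$, $\eps\in(0,1)$ and $N_{\min}\ge C\eps^{-3}QM\log M\log W$. Then, for every $n$,
\[
\frac{1-\eps}{2}\min\Big\{\log M,\frac{W'\log Q}{n}\Big\}\le R_n(\FQ)\le\frac12\min\Big\{\log M,\frac Bn\Big\}+\frac{2+2\log M}{\sqrt n}+\frac Mn .
\]
The upper bound is attained by $\hmi-B/(2n)$ if $B<n\log M$, and by the constant $\frac12\log M$ otherwise. The lower bound holds for one suitably chosen input distribution, even when the estimator knows it.

Moreover, if $n\log M\le(1-\eps)W'\log Q$, then every test of $\mi=0$ against $\mi\ge(1-\eps)\log M$ in $\cP(\FQ)$ has worst-case error probabilities summing to at least $1-\eps$.
\end{thm}

\begin{proof}[Proof sketch]
The best network fits the sample at least as well as the true one. By a union bound, it gains at most about $B$ nats of log-likelihood. So $\mi$ lies in $[\hmi-B/n,\hmi]$ up to sampling noise, and we report the midpoint.

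For the lower bound, we wire the network as a memory. Almost every weight outside the last two matrices is a free symbol, and the symbols are arranged in short blocks. An input selects one block and supplies a random hash function. The label is the hash of that block. Labels are then determined by inputs, but they look uniformly random until a block has emitted nearly as much entropy as it stores. Hence almost $W'\log Q$ nats, spread over $n$ samples, can pass for label noise.
\end{proof}

To compare estimation with classification, let $E_n(\F)$ be the minimax value over $\cP(\F)$ of the excess cross-entropy $\E[-\log\widehat q(Y|\X)]-H(Y|\X)$ on a new example. Here $\widehat q$ is any predictor learned from $n$ samples.

\begin{cor}\label{cor}
Fix $M$ and $\cQ$. Consider architectures with $L\ge2$, $N_{\min}/\log W\to\infty$ and $W'/W\to1$, and sample sizes $n=o(W^2)$. Then
\[
R_n(\FQ)=(1+o(1))\,\tfrac12\min\{\log M,B/n\},\qquad E_n(\FQ)=(1+o(1))\min\{\log M,B/n\}.
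\]
\end{cor}

The conditions hold, for example, when the input and hidden layers have a common width $N\to\infty$, with $L\to\infty$ and $\log L=o(N)$. There is then a sharp threshold at $n=B/\log M$. Below it, the data do not reduce the worst-case error to first order.

\subsection{Softmax with Real Weights}

A real weight has no finite description length. What matters is how many of its digits the later layers can read.

\begin{thm}\label{thm:r}
Fix $\kappa\ge1$. Let all hidden layers have width $N$, sufficiently large in terms of $\kappa$, and suppose
\[
3\le L\le N^\kappa,\qquad \sqrt N\le d\le N^\kappa,\qquad M\le N .
\]
Then, for every $n$,
\[
R_n(\FR)\asymp\min\Big\{\log M,\ \frac{WL\log W}{n}+\frac{\log M}{\sqrt n}\Big\},
\]
with constants depending only on $\kappa$. The estimator $\hmi$ attains this order. The same holds for $L=2$ if $d\ge N$.
\end{thm}

\begin{proof}[Proof sketch]
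For the upper bound, we replace the union bound over networks by a count of sign patterns. For the lower bound, the first half of the network is the same memory with $\log Q\asymp L\log N$. The second half evaluates the hash by repeated folding.
\end{proof}

The quantity $WL\log W$ is the order of the VC dimension of deep ReLU networks~\cite{bhlm}. So the logarithmic saving that is available on a finite alphabet does not carry over to these networks.

\section{Optimality at Individual Distributions}

The lower bounds above use a specially designed input distribution. In a deep network this is unnecessary, since a few layers can manufacture the required signals from the low-order digits of an ordinary input. The difficulty is also present when the true posterior is simple.

\begin{thm}\label{thm:local}
Fix $d$, $M$, $\cQ$ and $\gamma$. Under $P^0$, let $\X$ have a Lipschitz density on $[0,1]^d$, and let the posterior be given by a fixed quantised network. Let $\FQ$ have $L$ hidden layers of width $N\to\infty$, with $N^{1/\kappa}\le L\le N^\kappa$ for a fixed $\kappa$. Let $n\to\infty$ with $n=o(W^2)$, and put
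\[
\Delta=\min\{H_{P^0}(Y|\X),\ B/n\}.
\]
\begin{enumerate}
\item[(a)] There is a finite family in $\cP(\FQ)$, with the same input distribution as $P^0$, whose members all have MI at least $\mi(P^0)+(1-o(1))\Delta$. The average of their $n$-sample laws is within $o(1)$ of that of $P^0$ in total variation.
\item[(b)] Fix $\alpha\in(0,1)$. Suppose a statistic $\overline{\mi}$ satisfies $\Pr_P(\overline{\mi}\ge\mi(P))\ge1-\alpha$ for all $P\in\cP(\FQ)$ with this input distribution. Then under $P^0$, with probability at least $1-\alpha-o(1)$,
\[
\overline{\mi}\ge\mi(P^0)+(1-o(1))\Delta .
\]
\item[(c)] Under $P^0$, $(\hmi-\mi(P^0))/\Delta\to1$ in probability. For a constant $C_M$, the statistic $\hmi+C_M/(\alpha\sqrt n)$ has coverage at least $1-\alpha$ on all of $\cP(\FQ)$, and it attains the bound in (b).
\end{enumerate}
\end{thm}

Part (c) gives the exact first-order amount by which the classifier overfits. Part (b) shows that no method can remove this amount and remain a valid upper bound over the model. A held-out loss may give a point estimate or a lower bound much closer to $\mi(P^0)$. However, neither held-out data nor unlimited unlabelled data can rule out that $\Delta$ nats of the apparent label noise are predictable by a network in the class.

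\section{Conclusion}

For the well-specified ReLU models above, softmax with cross-entropy is an optimal way to estimate MI. With real weights it has the optimal order. With quantised weights, its corrected form has the optimal constant.

Several ingredients come from earlier work. The upper bounds use standard arguments from minimum description length~\cite{bc,sh} and from the VC theory of networks~\cite{gj,bmm,bhlm}. Specially constructed classes for which testing is as hard as learning go back to Goldreich, Goldwasser and Ron~\cite{ggr}. Our hashing step is the second-moment argument behind the leftover hash and soft covering lemmas~\cite{ill,cuff}, applied block by block as in the splitting trick for hash tables~\cite{dr}. Repeated folding is the device of~\cite{tel}. The storage capacity of networks has been determined up to constant or logarithmic factors in several models~\cite{bhlm,bv,vys}. For a sharp constant we need a construction that wastes only a vanishing share of the weights, in the spirit of Lupanov's theorem for Boolean circuits~\cite{lup}. That construction is Lemma~\ref{lem:mem}.

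We do not claim that gradient descent finds the minimum in \eqref{eq:est}. We also leave open the constant for real weights, the contribution of the last two matrices, and the exact rate with fewer than two hidden layers.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Materials}\end{center}

\section{Proofs}

We prove four lemmas and then combine them. The first gives the upper bounds, and the other three give the lower bounds. We write $u_+=\max\{u,0\}$.

\subsection{The Error of the Estimator}

\begin{lem}\label{lem:up}
For $P\in\cP(\F)$ we have $\hmi-\mi(P)=Z/n+\xi$, where $Z\ge0$ and
\[
\E|\xi|\le\frac{2+2\log M}{\sqrt n}+\frac{M-1}{n}.
\]
For $\FQ$, $\Pr(Z>B+t)\le e^{-t}$ for all $t\ge0$. For $\FR$ with $L\ge1$, $\E Z\le CWL\log(nW)$.
\end{lem}

\begin{proof}
Let $\PMI(\x,y)=\log P(y|\x)-\log P(y)$. The identity holds with
\[
Z=\sup_{f\in\F}\sum_i\log\frac{\sigma(f(\x_i))_{y_i}}{P(y_i|\x_i)},\qquad
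\xi=\frac1n\sum_i\PMI(\x_i,y_i)-\mi(P)-\KL(\widehat P_Y\|P_Y).
\]
The true network belongs to $\F$, so $Z\ge0$. The expected KL term is at most the expected $\chi^2$ divergence, which is at most $(M-1)/n$. Both $-\log P(Y)$ and $-\log P(Y|\X)$ are nonnegative and exceed $t$ with probability at most $Me^{-t}$. Each therefore has second moment at most $(1+\log M)^2+1$. Hence $\E\PMI^2\le4(1+\log M)^2$, which proves the bound on $\xi$.

Conditionally on the inputs,
\begin{equation}\label{eq:sht}
\E e^Z=\sum_{y_1,\dots,y_n}\ \sup_{f\in\F}\ \prod_i\sigma(f(\x_i))_{y_i}.
\end{equation}
For $\FQ$ this is at most $|\FQ|\le e^B$, and Markov's inequality applies.

For $\FR$ we use Warren's bound in the form given in~\cite{gj}: any $p\ge W$ polynomials of degree at most $k$ in $W$ variables take at most $(8ekp/W)^W$ sign patterns in $\{-,0,+\}^p$. By padding the list, the count is at most $(8ekp)^W$ for every $p\ge1$.

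Partition the parameter space layer by layer, according to the signs of all pre-activations on the $n$ inputs. On a cell of the partition built from the earlier layers, the pre-activations of layer $l$ are at most $nW$ polynomials of degree at most $l$. After the last hidden layer, refine once more by the signs of
\[
f(\x_i)_y-f(\x_i)_{y'}-t,\qquad t\in n^{-1}\mathbb Z\cap[-a,a],\quad a=\lceil\log(nM)\rceil ,
\]
which have degree at most $L+1$ on each cell. The final number of cells is at most $\exp(CWL\log(nW))$.

Fix a final cell and an index $i$. The smallest maximising class $y^*$ is the same throughout the cell. For each $y$, the number $\exp(f(\x_i)_y-f(\x_i)_{y^*})$ either stays below $e^{-a}$ or varies by a factor of at most $e^{1/n}$. Keep only the classes of the second kind in the softmax denominator, and compare with one fixed network in the cell. This gives
\[
\sum_y\ \sup_{f\text{ in the cell}}\sigma(f(\x_i))_y\le e^{2/n}+Me^{-a}\le e^{3/n}.
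\]
So each cell contributes at most $e^3$ to \eqref{eq:sht}. Jensen's inequality finishes the proof.
\end{proof}

\subsection{A Network as a Memory}

\begin{lem}\label{lem:mem}
Consider layers $0,\dots,\Lambda$ of an architecture. Let $m\ge1$ and $p\ge0$ be integers, and put $r=3\lceil\log_2(W+1)\rceil$ and $c=p+4r+3m+1$. Suppose all these layers have width greater than $c$. There are $D$ disjoint blocks of $m$ weights, with
\[
Dm\ge\sum_{l=1}^{\Lambda}(N_{l-1}-c)(N_l-c),
\]
and a setting of the other weights in $\{-1,0,1\}$, with zero biases, having the following property.

For every block $j$, every $b\in[0,\infty)^m$ and every $b_0\ge Q\sum_{v=1}^mb_v$, there is a nonnegative input $\x(j,b_0,b)$ such that, for all block contents $w_1,\dots,w_D\in\cQ^m$, a fixed set of units in layer $\Lambda$ has sum
\begin{equation}\label{eq:s}
s=b_0+\langle w_j+\mathbf 1,b\rangle .
\end{equation}
In addition, $p$ spare units carry any prescribed nonnegative values from layer $0$ to layer $\Lambda$.
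\end{lem}

\begin{proof}
\emph{Wiring.} In every layer reserve the $p$ spare units, one accumulator, and two buses, indexed by a parity $\pi\in\{0,1\}$. Bus $\pi$ has $m$ drive units $a^\pi_v$ and $2r$ inhibition units $z^\pi_{k,\omega}$, where $1\le k\le r$ and $\omega\in\{0,1\}$. Spare units and buses are copied from layer to layer. This is possible because their values are nonnegative.

Divide the remaining units of each layer into groups of $m$ \emph{memory units}, and discard the fewer than $m$ left over. Give each memory unit an $r$-bit name $\nu$, consisting of the binary indices of its layer, its group and its position $v$ in the group. For $l\ge1$ and $\pi=l\bmod2$, a memory unit in layer $l$ computes
\begin{equation}\label{eq:unit}
h_\nu=\Big(\sum_\mu w_{\nu\mu}h_\mu+a^\pi_v-\sum_{k=1}^rz^\pi_{k,\nu_k}\Big)_+ ,
\end{equation}
where $\mu$ ranges over the memory units of layer $l-1$. All the weights $w_{\nu\mu}$ are free. A block consists of the $m$ weights from one group in layer $l-1$, its \emph{source}, into one memory unit of layer $l$, its \emph{target}. This gives the stated count. The accumulator is zero in layer $0$. In every later layer it is the sum of the previous accumulator and the previous memory units.

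\emph{Input.} The source and target of block $j$ lie in consecutive layers, so they use different buses. Put $A=(2Q+1)b_0$.
\begin{itemize}
\item On the source's bus, set $a_v=b_v$. Set $z_{k,\omega}=A$ if $k$ is a layer or group bit and $\omega$ differs from that bit of the source. Set the other inhibition units to zero.
\item On the target's bus, set every $a_v=b_0$. Set $z_{k,\omega}=A$ if $\omega$ differs from bit $k$ of the target's name, and to zero otherwise.
\item Set the memory units of layer $0$ to zero, except that the source is set to $b$ if it lies in that layer.
\end{itemize}

\emph{Evaluation.} We show by induction on the layer that the source equals $b$, the target equals $b_0+\langle w_j,b\rangle\in[0,2b_0]$, and every other memory unit is zero. By the induction hypothesis, the first two terms in \eqref{eq:unit} total at most $2Qb_0+b_0=A$. A unit that is neither in the source nor the target receives at least one inhibition of size $A$, so it is zero. A hidden source unit receives no inhibition and follows a layer of zero memory units, so it equals $b_v$. The target receives no inhibition, and the source is its only nonzero memory input. This proves the claim.

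The accumulator and the memory units of layer $\Lambda$ therefore sum to $\sum_vb_v+b_0+\langle w_j,b\rangle$, which is \eqref{eq:s}.
\end{proof}

\subsection{Stored Symbols as Label Noise}

Let $J\in\{0,\dots,D\}$, a context $U$ and a seed $V$ be independent. Let $q(\cdot|U)$ be a label distribution with expected entropy $H$ and with $-\log q\le\lambda$, where $\lambda\ge\log2$. Let $g(w,U,V)$ be a label for each key $w$ in a set of size $K\ge2$. Assume that, given $U$, the labels of any two distinct keys are independent, each with law $q(\cdot|U)$.

We compare two ways of labelling $n$ independent copies of $(J,U,V)$. In the \emph{noisy} experiment, each label is drawn from $q(\cdot|U)$. In the \emph{keyed} experiment, hidden keys $w_1,\dots,w_D$ are first drawn independently and uniformly. The label is then $g(w_J,U,V)$ if $J\ge1$, and is drawn from $q(\cdot|U)$ if $J=0$.

\begin{lem}\label{lem:hash}
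Let $\eps\in(0,1/2)$, and suppose $n\Pr(J=j)H\le(1-2\eps)\log K$ for every $j\ge1$. Then the total variation distance between the two experiments is at most
\[
2D\exp\Big(-\frac{\eps^2\log K}{2\lambda}\Big).
\]
\end{lem}

\begin{proof}
Condition on all the pairs $(J_i,U_i)$. In both experiments, the seeds and labels belonging to different values of $J$ are then independent. It suffices to bound the distance for each $j\ge1$ and add the bounds.

Let $\mathbf y$ range over label vectors for the indices with $J_i=j$, and put $q(\mathbf y)=\prod q(y_i|U_i)$. Given the seeds, the probability of $\mathbf y$ in the keyed experiment is the fraction $G(\mathbf y)$ of keys that produce it. This fraction is an average of $K$ pairwise independent indicators, each with mean $q(\mathbf y)$. Hence
\[
\E|G(\mathbf y)-q(\mathbf y)|\le\min\Big\{2q(\mathbf y),\ \sqrt{q(\mathbf y)/K}\Big\}.
\]
If $q(\mathbf y)\ge K^{-(1-\eps)}$, the second term is at most $q(\mathbf y)K^{-\eps/2}$. The distance for this block is therefore at most
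\[
q\{\mathbf y:-\log q(\mathbf y)>(1-\eps)\log K\}+K^{-\eps/2}.
\]
Now remove the conditioning. The first term becomes the probability, in the noisy experiment, that
\[
\sum_i-\mathbf 1\{J_i=j\}\log q(y_i|U_i)>(1-\eps)\log K .
\]
The summands are independent and lie in $[0,\lambda]$. Their sum has mean at most $(1-2\eps)\log K$ and variance at most $\lambda$ times this. Bernstein's inequality bounds the probability by $\exp(-\eps^2\log K/(2\lambda))$. Since $\eps\le\lambda$, the same bound holds for $K^{-\eps/2}$.
\end{proof}

\subsection{An Indistinguishable Pair}

We need a hash that a ReLU network can evaluate. Let $\tau(s)=\operatorname{dist}(s,2\mathbb Z)$ be the triangle wave. For integers $S,F\ge1$,
\begin{equation}\label{eq:tri}
\tau(s)=s_++2\sum_{t=1}^{S-1}(-1)^t(s-t)_+\quad(0\le s\le S),\qquad \tau(F\tau(s))=\tau(Fs).
\end{equation}
In Lemma~\ref{lem:mem}, take $b\in[0,2]^m$ and $b_0\in[2Qm,2Qm+2]$. Then $0\le s\le S$ with $S=4Qm+2$. We shall produce the logits
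\begin{equation}\label{eq:logit}
y\,\tau(s)-\frac{y(y+1)}{2M},\qquad y=0,\dots,M-1.
\end{equation}
The difference between logits $y$ and $y-1$ is $\tau(s)-y/M$. So the unique maximiser is $\lfloor M\tau(s)\rfloor$ whenever $M\tau(s)$ is not an integer.

\begin{lem}\label{lem:pair}
Let $3W^{-2}\le\eps<1/4$, $m=\lceil6\eps^{-2}\log M\log W\rceil$ and $1\le D\le W$. Suppose that, for all contents $w_1,\dots,w_D\in\cQ^m$, the class $\F$ contains a network without biases whose logits on the inputs $\x(j,b_0,b)$ above are a fixed positive multiple of \eqref{eq:logit}. Then $\cP(\F)$ contains a law $P_0$ and a finite family $(P_w)$, all with the same input distribution, such that:
\begin{itemize}
\item under $P_0$ the label is uniform and independent of the input;
\item $\mi(P_w)\ge\Gamma:=(1-3\eps)\min\{\log M,\ Dm\log Q/n\}$ for every $w$;
\item the average of the $P_w^{\otimes n}$ is within $3W^{-2}$ of $P_0^{\otimes n}$ in total variation.
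\end{itemize}
Consequently $R_n(\F)\ge(1-\eps)\Gamma/2$. Also $R_n(\F)\ge\log M/(16\sqrt n)$.
\end{lem}

\begin{proof}
Put $\delta=\min\{1,(1-2\eps)Dm\log Q/(n\log M)\}$. With probability $1-\delta$, set $J=0$ and $\X=0$. Otherwise choose $J$ uniformly in $\{1,\dots,D\}$ and set $\X=\beta\,\x(J,b_0,b)$. Here $V=(b_0,b)$ is uniform on its range and $\beta$ is a large constant. Let $P_0$ use the zero network, and let $P_w$ use the network with contents $w$.

Networks without biases are positively homogeneous. So the label is uniform at $\X=0$. For $J\ge1$, as $\beta\to\infty$ its law converges for almost every seed to the point mass at
\[
g(w_J,V)=\big\lfloor M\tau(b_0+\langle w_J+\mathbf 1,b\rangle)\big\rfloor .
\]
For distinct integer vectors $w,w'$, the difference $\langle w-w',b\rangle$ is uniform modulo $2$. Given $b$, the number $b_0+\langle w+\mathbf 1,b\rangle$ is also uniform modulo $2$. Thus $g(w,V)$ and $g(w',V)$ are independent uniform labels. In particular, $\mi(P_w)\to\delta\log M$ for every choice of contents.

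Apply Lemma~\ref{lem:hash} with no context, uniform $q$, $H=\lambda=\log M$ and $K=Q^m$. Since $\log Q\ge1$, the limiting distance is at most $2DW^{-3}\le2W^{-2}$. There are finitely many contents, so one sufficiently large $\beta$ gives all three properties.

Every real number $t$ satisfies $|t|+(\Gamma-t)_+\ge\Gamma$. Apply this to the value of an estimator, and integrate against the minimum of the two sample laws. The error at $P_0$ plus the average error over $(P_w)$ is at least $(1-3W^{-2})\Gamma$. This proves the first risk bound.

For the second, fix the contents and compare $\delta=1/2$ with $\delta=1/2+1/(4\sqrt n)$. The divergence between the sample laws is at most $1/4$, so their distance is at most $8^{-1/2}$ by Pinsker's inequality. As $\beta\to\infty$, the difference in MI tends to $\log M/(4\sqrt n)$. The same two-point argument gives the claim.
\end{proof}

\subsection{Proofs of the Minimax Results}

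\begin{proof}[Proof of Theorem~\ref{thm:q}]
Lemma~\ref{lem:up} gives $\E|Z-B/2|\le B/2+\E(Z-B)_+\le B/2+1$. With the bound on $\xi$, this proves the upper bound when $B<n\log M$. The other case follows from $0\le\mi\le\log M$.

For the lower bound, put $\eps'=\eps/6$, choose $m$ as in Lemma~\ref{lem:pair} for $\eps'$, and put $S=4Qm+2$. Apply Lemma~\ref{lem:mem} with $\Lambda=L-1$ and $p=S+M$. Let the spare units carry the constants $0,\dots,S-1$ and the $M$ constants $y(y+1)/(2M)$.

In layer $L$, place $2M$ copies of each $(s-t)_+$ for $0\le t<S$, and copy the last $M$ constants. These units need only weights in $\{-1,0,1\}$. By \eqref{eq:tri}, each logit \eqref{eq:logit} is a combination of them with coefficients in $\{-1,0,1\}$, since an integer coefficient of size at most $2M$ can be spread over the copies.

This layer uses $2MS+M=O(QMm)$ units, and the overhead $c$ in Lemma~\ref{lem:mem} is also $O(QMm)$. For a large enough absolute constant $C$, both are at most $\eps'N_{\min}$, and $3W^{-2}\le\eps'$. Hence the construction fits, and $Dm\ge(1-\eps')^2W'$. Lemma~\ref{lem:pair} gives the lower bound, because $(1-\eps')^3(1-3\eps')\ge1-\eps$.

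If $n\log M\le(1-\eps)W'\log Q$, then $\Gamma=(1-3\eps')\log M$. The two sample laws are within $\eps$ of each other, which gives the statement about tests.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We may let $\eps\to0$ in Theorem~\ref{thm:q}. If $B\ge n\log M$, the constant estimator has error at most $\frac12\log M$. Otherwise the remainder terms are $o(B/n)$, since $n=o(W^2)$. This gives the formula for $R_n$.

The uniform predictor has excess cross-entropy at most $\log M$. Next, take the Bayes predictors for the uniform prior on $\FQ$ after $0,\dots,n$ samples. By the chain rule, their excess losses sum to at most $\log|\FQ|\le B$. By convexity, their average has excess loss at most $B/(n+1)$, as in~\cite{yb}.

For the converse, use the construction in Theorem~\ref{thm:q} with $n+1$ samples. Let $\rho$ be the conditional law of the last label given all the other observations, under the mixture of the $P_w$. The corresponding law under $P_0$ is uniform. So the expected total variation distance of $\rho$ from uniform is at most $6W^{-2}$. Using $\KL\le\chi^2$, its expected entropy is at least $\log M-12MW^{-2}$. No predictor has smaller average loss. On the other hand, $H_{P_w}(Y|\X)\le\log M-\Gamma$. Thus $E_n\ge\Gamma-12MW^{-2}$, and the last term is $o(\Gamma)$.
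\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
Both $\hmi$ and $\mi$ lie in $[0,\log M]$. By Lemma~\ref{lem:up}, the error is also at most a constant times $WL\log(nW)/n+\log M/\sqrt n$. If $n\le W^6$, then $\log(nW)\le7\log W$. If $n>W^6$, the first term is $O(n^{-1/2})$, because $L\le W$. This proves the upper bound.

For the lower bound, take $\eps=1/10$ and the corresponding $m=O_\kappa(\log^2N)$ in Lemma~\ref{lem:pair}. Put
\[
\Lambda=\lceil L/2\rceil,\qquad F=N-1,\qquad Q=\lfloor F^{(L-\Lambda)/2}\rfloor,\qquad \cQ=\{-1,\dots,Q-2\}.
\]
Apply Lemma~\ref{lem:mem} with one spare unit carrying the constant $1$. The overhead is $o(\sqrt N)$, so
\[
Dm\ge\tfrac12\big(dN+(\Lambda-1)N^2\big)\gtrsim W .
\]
The last step uses $M\le N$, together with either $L\ge3$ or $d\ge N$.

For large $N$ we have $S=4Qm+2\le F^{L-\Lambda}$. Hence $u=s/F^{L-\Lambda}$ lies in $[0,1]$. By \eqref{eq:tri}, one layer of $F$ units computes $u\mapsto\tau(Fu)$ as a linear combination of its outputs. The remaining unit carries the constant $1$, which replaces the biases. After $L-\Lambda$ such layers we have $\tau(s)$, and the output layer computes \eqref{eq:logit}.

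Finally, $Dm\log Q\gtrsim WL\log N\gtrsim_\kappa WL\log W$. The two risk bounds of Lemma~\ref{lem:pair} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

We first record a standard simulation.

\begin{lem}\label{lem:circ}
ReLU networks with parameters in $\{-1,0,1\}$, and with width and depth polynomial in $t$, can do the following:
\begin{enumerate}
\item[(i)] evaluate any Boolean circuit of size $t$;
\item[(ii)] convert exactly between an integer in $[0,2^t)$ and its binary digits;
\item[(iii)] for any $k\le t$, output the first $t$ binary digits of $u\in[0,1]$, except on a set of Lebesgue measure at most $t2^{-k}$.
\end{enumerate}
\end{lem}

\begin{proof}
The gates AND and NOT are $(u+v-1)_+$ and $(1-u)_+$, and nonnegative values can be copied forward. This gives (i).

A nonnegative value is doubled by making two copies and adding them. We can therefore multiply by powers of two and assemble an integer from its digits. Conversely, for an integer $0\le s<2^{j+1}$, its digit of weight $2^j$ is $(s-2^j+1)_+-(s-2^j)_+$. Subtract this digit's contribution and repeat. This gives (ii).

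For (iii), put $v=2^k(2u-1)_+$. Then $v-(v-1)_+$ is the first digit of $u$ unless $0\le2u-1<2^{-k}$. Replace $u$ by $2u$ minus this digit and repeat. The doubling map preserves Lebesgue measure, so a union bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Call a quantity \emph{small} if it is bounded by a fixed power of $\log W$. Small quantities are $o(N)$ and $o(L)$. Constants may depend on $P^0$ and on the fixed parameters. Let $f^0$ be the fixed network, and put $H^0=H_{P^0}(Y|\X)$. The logits $f^0$ are bounded and Lipschitz on the cube, so $H^0>0$. Padding $f^0$ with identity layers shows that $P^0\in\cP(\FQ)$. Set
\[
\eps=1/\log W,\qquad m=\lceil\log^4W\rceil,\qquad k=\lceil4\log_2W\rceil .
\]

\emph{The memory.} Reserve a small number of layers at each end of the network, and apply Lemma~\ref{lem:mem} to the layers between them, with a small number of spare units. Discard the blocks whose source lies in the first of these layers. The remaining $D$ blocks satisfy $Dm=(1-o(1))W$, and their inputs $\x(j,b_0,b)$ are supported on a fixed small set of units. Use $b_v=Q^{v-1}$ and $b_0=Q^{m+1}$. Then \eqref{eq:s} is a nonnegative integer $s(w_j)$ with $O(m)$ binary digits, and $w\mapsto s(w)$ is injective.

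\emph{An ideal experiment.} Replace the input density by its averages on dyadic cubes of side $2^{-k}$. This changes the input law by $O(2^{-k})$ in total variation. Let $U$ consist of the first $k$ digits of every coordinate. Under the new law, all later digits are independent fair bits, independent of $U$.

Choose $q(\cdot|U)$ with values in $2^{-k}\mathbb Z$ and within $O(2^{-k})$ of $P^0(\cdot|\X)$. A small Boolean circuit computes it: evaluate $f^0$ at the corner of the cube, and evaluate softmax by a Taylor series and division. The probabilities $q$ are bounded away from zero, and their expected entropy is $H=H^0+O(2^{-k})$.

Read $J$ and $V$ from disjoint small sets of later digits of the first coordinate. Use $k$ digits to make $\Pr(J\ge1)=\delta$, where $\delta\in2^{-k}\mathbb Z$. Use $k$ more to select each block with conditional probability $(1+o(1))/D$. Since $Dm\log Q=(1-o(1))B$ and $\Delta\gtrsim1/W$, we can choose
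\[
\delta=(1-o(1))\Delta/H^0\qquad\text{with}\qquad n\Pr(J=j)H\le(1-2\eps)m\log Q\quad(j\ge1).
\]
Let $V$ specify a uniformly random affine map over $\mathbb F_2$ from the digits of $s(w)$ to $k$ bits. Its values at distinct keys are independent and uniform. Define $g(w,U,V)$ by applying the inverse distribution function of $q(\cdot|U)$ to these $k$ bits.

Lemma~\ref{lem:hash} applies with $\lambda=O(1)$. The noisy and keyed experiments are within $2W\exp(-\Omega(\log^2W))=o(1)$ of each other. The unused input digits are independent of everything else in both experiments, so revealing them changes nothing.

For every fixed choice of keys, the label marginal is $\E\,q(\cdot|U)$, as in the noisy experiment. The conditional entropy is $(1-\delta)H$. So the MI exceeds that of the noisy experiment by exactly $\delta H$.

\emph{Realisation in $\FQ$.} By Lemma~\ref{lem:circ}, a small initial network extracts $U$, $J$ and $V$, except on a set of probability $2^{-k}$ times a small factor. It also computes the bus values for block $J$. Indeed, the layers have equal widths, so the names of the source and target are obtained from $J$ by integer division, and the bus values are integers with $O(m)$ digits. In parallel, it computes the last hidden layer of $f^0$. The spare units carry that layer, together with $U$, $V$ and $\mathbf 1\{J\ge1\}$, through the memory.

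A small final network converts $s(w_J)$ into digits and evaluates $g$. The output logits are
\[
f^0(\x)_y+\gamma\,2^k\,\mathbf 1\{J\ge1,\ y=g(w_J,U,V)\}.
\]
Let $P_w$ be the law with this posterior and the original input density, and put $\eta=W^{-3}$. For large $W$, the input laws of $P_w$ and of the ideal keyed law are within $\eta$ of each other. Their posteriors are within $\eta$ outside a set of probability $\eta$. The same holds for $P^0$ and the ideal noisy law.

Passing between the real and ideal laws therefore changes the $n$-sample laws by $O(n\eta)=o(1)$. By continuity of entropy on the label simplex, it changes the MI by $O(\eta\log(1/\eta))=o(\Delta)$. This proves (a).

For (b), choose a threshold $\mi(P^0)+(1-o(1))\Delta$ that is at most every $\mi(P_w)$. Under each $P_w$, the statistic $\overline{\mi}$ reaches this threshold with probability at least $1-\alpha$. Average over $w$ and apply (a).

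For (c), note that $n^{-1/2}=o(\Delta)$. Under $P^0$, Lemma~\ref{lem:up} gives $\hmi\le\mi(P^0)+B/n+O_P(n^{-1/2})$. Also $\hmi\le\widehat H\le H(Y)+O_P(n^{-1/2})$. Together these give
\[
\hmi\le\mi(P^0)+(1+o_P(1))\Delta .
\]
Since $Z\ge0$, Lemma~\ref{lem:up} and Markov's inequality give
\[
\Pr\nolimits_P\big(\hmi+C_M/(\alpha\sqrt n)\ge\mi(P)\big)\ge1-\alpha
\]
for every $\alpha\in(0,1)$ and every $P\in\cP(\FQ)$, with $C_M=M+1+2\log M$. This is the coverage claim. Now let $\alpha\to0$ so slowly that $1/(\alpha\sqrt n)=o(\Delta)$. The argument for (b) gives $\hmi\ge\mi(P^0)+(1-o_P(1))\Delta$, which completes the proof.
\end{proof}

\end{document}
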